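# The Fenchel–Moreau theorem in measure and nuclear convex sets

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In [5], Koshi, Lai and Komuro studied convex operators $F$ from the real line into a space of measurable functions, the value $+\infty$ being allowed. They represented $F$ by ordinary convex functions $f(\cdot,t)$, and showed that $F^{**}(x)=F(x)$ exactly when almost all of these functions are lower semi-continuous at $x$. Komuro [4] obtained the representation on $\mathbb R^d$. For dual pairs of Banach spaces, with random continuous functionals as dual variables, Drapeau, Jamneshan and Kupper [2] characterized the equality $F^{**}=F$ by semi-continuity along nets of *random* arguments. Their condition does not follow from continuity of $F$: as they observe, the identity of $L_2$ violates it.

In this note we determine the closed convex domains $D$, in a separable Fréchet space, on which semi-continuity in measure at non-random points is enough. The differences of nearby points of $D$ define a Fréchet topology on the span of $D-D$. We call $D$ *nuclear* if this topology is nuclear. Our main result (Theorem 2) is the following alternative.

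*If $D$ is nuclear, every convex operator from $D$ into the finite measurable functions which is lower semi-continuous in measure satisfies $F^{**}=F$ and is represented by a normal integrand. If $D$ is not nuclear, then for each $0<p<\infty$ there is a continuous affine operator $F:D\to L_p[0,1]$ with $F^{**}\equiv-\infty$.*

Thus the Fenchel–Moreau theorem holds on the positive cones of $\mathbb R^{\mathbb N}$ and $C^\infty(\mathbb R^d)$, which have no interior points. It fails on $[0,1]^{\mathbb N}$ and on every infinite-dimensional closed convex subset of a Banach space.

Under a local boundedness condition on a nuclear set, we also extend the pointwise theorem of [5], and show that $F^{**}(x)$ is the limit of $F$ along one non-random sequence (Theorem 1). On nuclear Fréchet spaces we treat $L_p$-valued operators whose domains span the space but need not be closed (Theorem 3), and the convergence of continuous convex integrands (Theorem 4). Theorem 5 is the corresponding Fenchel theorem.

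For linear operators on a whole space, the alternative amounts to the theorem of Minlos [7] and its converse, and suprema of linear operators occur in Mitoma [8]. The additional difficulties here come from the boundary of $D$. We borrow the use of random signs from Nikishin [9], and the relation between random functionals and $p$-summing operators from Schwartz and Kwapień [6].

**2. Preliminary lemmas**

Let $(\Omega,\mu)$ be a finite measure space, not necessarily complete, normalized by $\mu(\Omega)=1$. We write $S(\Omega)$ and $P(\Omega)$ for the classes of measurable functions with values in $\mathbb R$ and in $\mathbb R\cup\{+\infty\}$. The symbols $\bigvee$ and $\bigwedge$ denote essential suprema and infima, with values in $[-\infty,+\infty]$. Each is attained on a countable subfamily.

Throughout, $X$ is a separable real Fréchet space. Its topology is given by seminorms with $\|\cdot\|_{k+1}\ge 2\|\cdot\|_k$, and $V_k=\{x;\|x\|_k\le1\}$. The letter $D$ denotes a non-empty closed convex subset of $X$. Operators on $D$ are extended to $X$ by the value $+\infty$.

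An operator $F:X\to P(\Omega)$ is *convex* if each convexity inequality holds a.e. It is *lower semi-continuous (l.s.c.) in measure at $x$* if
$$\mu\{F(y)\le g\}\to0\quad(y\to x)$$
for every $g\in S(\Omega)$ with $g<F(x)$ a.e.

A *convex integrand* is a function $f:X\times\Omega\to\mathbb R\cup\{+\infty\}$, convex in $x$ and measurable in $t$. It is *normal* if it is also jointly measurable and l.s.c. in $x$. It *represents* $F$ if $f(x,\cdot)=F(x)$ a.e. for each $x$.

Let $E_D$ be the linear span of $D-D$. For $x\in D$ put
$$D_k(x)=D\cap(x+V_k),\qquad W_k(x)=D_k(x)-D_k(x).$$
The sets $W_k(x)$ are absolutely convex and absorbing in $E_D$. We give $E_D$ the topology defined by their gauges, which is finer than that of $X$. We say that $D$ is *nuclear* if $E_D$ is a nuclear space. For nuclear spaces we refer to [11].

LEMMA 1. (a) *The topology of $E_D$ does not depend on $x$, and $E_D$ is a Fréchet space.*

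(b) *If $D$ is nuclear, $x\in D$, and $U$ is a neighbourhood of $0$ in $E_D$, then $D_m(x)-x\subset U$ for some $m$.*

PROOF. (a) Let $x,x'\in D$. For small $\lambda>0$, the map $y\mapsto(1-\lambda)x'+\lambda y$ sends $D_k(x)$ into $D_k(x')$. Hence $\lambda W_k(x)\subset W_k(x')$, which gives the first assertion.

Take $x=0$. For completeness it suffices to sum every series $\sum 2^{-n}(v_n-v_n')$ with $v_n,v_n'\in D_n(0)$. For $N\ge k$, the series $\sum_{n>N}2^{-n}v_n$ converges in $X$ to a point of $2^{-N}D_k(0)$, and the same holds for $v_n'$. So the remainders of the given series lie in $2^{-N}W_k(0)$.

(b) Otherwise choose $y_m\in D_m(x)$ with $y_m-x\notin U$. The sequence $y_m-x$ is bounded in $E_D$, since it lies eventually in each $W_k(x)$. Bounded sets in a nuclear Fréchet space are relatively compact, so a subsequence converges in $E_D$. Its limit is $0$, because $y_m\to x$ in $X$. This is a contradiction.

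*Remark.* If $E_D$ is closed in $X$, it has the induced topology, by the open mapping theorem. Hence $D$ is nuclear whenever $X$ is nuclear and $D-D$ spans $X$. If $D$ is bounded, or $X$ is a Banach space, then $E_D$ is normable. In these cases $D$ is nuclear only when it is finite-dimensional.

LEMMA 2. *Let $q$ be a continuous seminorm on a nuclear space, and let $0<p\le1$. There is a neighbourhood $U$ of $0$ such that each finite $A\subset U$ lies in the convex hull of some vectors $\pm e_1,\dots,\pm e_n$ with $\sum q(e_i)^p<1$.*

PROOF. A product of $N$ Hilbert–Schmidt maps has singular numbers $O(i^{-N/2})$. Hence there are continuous Hilbert seminorms $q_2\ge q_1\ge q$ whose canonical map has singular numbers $s_i$ with $\sum(4is_i)^p<\infty$. Multiplying $q_2$ by a constant, we make this sum less than $1$. Put $U=\{q_2\le1\}$.

In the span of $A$, choose a basis $u_1,\dots,u_r$ of a complement of the kernel of $q_2$ which is $q_2$-orthonormal and $q_1$-orthogonal. Order it so that $q_1(u_i)$ decreases. By the minimax principle, $q_1(u_i)\le s_i$. Each $a\in A$ has the form
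$$a=\sum c_iu_i+a_0,\qquad \sum c_i^2\le1,\quad q_2(a_0)=0.$$
Since $\sum|c_i|/(4i)<1/2$, the vectors $4iu_i$ together with the vectors $2a_0$ $(a\in A)$ are as required.

The next lemma provides a substitute for an interior point.

LEMMA 3. *Let $D$ be nuclear, and let $O\ne\emptyset$ be relatively open in $D$. There is a neighbourhood $U$ of $0$ in $E_D$ with the following property. For each finite $A\subset U$ there is $h\in O$ such that*
$$\mu\Big\{\max_{a\in A}F(h+a)>M\Big\}\le4\sup_{y\in O}\mu\{F(y)>M\}\tag{1}$$
*for every convex operator $F$ and every $M\in\mathbb R$. If $D=X$ and $x\in O$, we can choose $U$ so that $h=x$ for all $A$.*

PROOF. Choose $K=D_k(x)\subset O$. Apply Lemma 2, with $p=1$, to the gauge $q$ of $\frac12(K-K)$. Given $A$, we obtain $e_1,\dots,e_n$, and we may suppose $n\ge2$. Choose $\lambda_i>q(e_i)$ with $\sum\lambda_i=1$. There are $v_i^\pm\in K$ for which the first of the following equalities holds, and we define $h$ by the second:
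$$e_i=\tfrac12\lambda_i(v_i^+-v_i^-),\qquad h=\tfrac12\sum\lambda_i(v_i^++v_i^-).\tag{2}$$
If $D=X$, take $v_i^\pm=x\pm e_i/\lambda_i$, so that $h=x$. For every choice of signs $\sigma$,
$$y_\sigma=h+\sum\sigma_ie_i=\sum\lambda_iv_i^{\sigma_i}\in K.$$

At almost every $t$ in the set on the left of (1), convexity gives $F(h+se_i)(t)>M$ for some $i$ and some sign $s$. The $2^{n-1}$ vectors $\sigma$ with $\sigma_i=s$ fall into pairs which are opposite in all other coordinates. For each pair, the midpoint of the two points $y_\sigma$ is $h+se_i$. Hence $F(y_\sigma)(t)>M$ for at least a quarter of all $\sigma$. Integration gives (1).

We call a convex operator $F:D\to P(\Omega)$ *admissible on $D$* if for every $\varepsilon>0$ there are a non-empty relatively open $O\subset D$ and a number $M\ge0$ such that
$$\mu\{F(y)>M\}\le\varepsilon\qquad(y\in O).\tag{3}$$
This holds, for instance, if $F(x_0)\in S(\Omega)$ and $F|_D$ is continuous in measure at $x_0$, for a single point $x_0$.

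LEMMA 4. *Let $F:D\to P(\Omega)$ be convex and l.s.c. in measure. If $F(x)\in S(\Omega)$ for all $x$ in a non-meagre subset of $D$, in particular for all $x\in D$, then $F$ is admissible on $D$.*

PROOF. Apply the definition of semi-continuity at $x$ with $g=M$ on $\{F(x)>M\}$ and $g=F(x)-1$ elsewhere. It shows that $y\mapsto\mu\{F(y)>M\}$ is l.s.c. Thus the sets $\{y\in D;\mu\{F(y)>M\}\le\varepsilon\}$, $M=1,2,\dots$, are closed. They cover a non-meagre set, so one of them has an interior point in $D$.

LEMMA 5. *Suppose that one of the following holds.*

(a) *$D$ is nuclear and $F$ is admissible on $D$.*

(b) *$D=X$ is nuclear, $F:X\to P(\Omega)$ is convex and l.s.c. in measure, and for some $p>0$ the set $C=\{x;F(x)^+\in L_p\}$ has affine hull $X$.*

*Then for every $k$ and $\varepsilon>0$ there are a number $M$ and a neighbourhood $U$ of $0$ in $E_D$ such that each finite $A\subset U$ admits a point $h$ with*
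$$\|h\|_k\le M,\qquad\mu\Big\{\max_{a\in A}F(h+a)>M\Big\}\le\varepsilon.\tag{4}$$

PROOF. In case (a), use (3) with $\varepsilon/4$, shrink $O$ until $\|\cdot\|_k$ is bounded on it, and apply Lemma 3.

In case (b), we may suppose $p\le1$ and $0\in C$. Put
$$F_1=(F-F(0)^+)^+,\qquad K_k=\Big\{x\in V_k;\int F_1(x)^p\,d\mu\le1\Big\},\qquad N_k=K_k-K_k.$$
The set $K_k$ is closed by Fatou's lemma. Since $F_1$ is convex and $F_1(0)=0$, we have $\sum\lambda_ix_i\in K_k$ whenever $x_i\in K_k$, $\lambda_i\ge0$ and $\sum\lambda_i^p\le1$.

We show that $N_k$ is a neighbourhood of $0$. The convex set $C$ spans $X$, and each of its points has small positive multiples in $K_k$. Hence $X=\bigcup_n nN_k$. By Baire's theorem and the inclusion $N_k-N_k\subset2^{1/p}N_k$, the closure $\overline N_k$ is a neighbourhood of $0$.

Fix $\alpha_j>0$ with $\sum_{j\ge0}\alpha_j^p=1$. Given $u\in\alpha_0\overline N_k$, choose successively $v_j,v_j'\in K_{k+j}$ such that
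$$u-\sum_{i\le j}\alpha_i(v_i-v_i')\in\alpha_{j+1}\overline N_{k+j+1}.$$
The series $\sum\alpha_jv_j$ and $\sum\alpha_jv_j'$ converge to points of $K_k$ whose difference is $u$. Thus $\alpha_0\overline N_k\subset N_k$, and so $2V_m\subset N_k$ for some $m$.

Apply Lemma 2 to $q=\|\cdot\|_m$. Given $A$, choose $\lambda_i>q(e_i)$ with $\sum\lambda_i^p\le1$. Then (2) holds with some $v_i^\pm\in K_k$, and $h\in V_k$. If $a=\sum c_ie_i$ with $|c_i|\le1$, then
$$h+a=\sum\lambda_i\Big(\frac{1+c_i}2v_i^++\frac{1-c_i}2v_i^-\Big).$$
Therefore $\max_{a\in A}F(h+a)\le F(0)^++Z$, where $Z=\sum\lambda_i(F_1(v_i^+)+F_1(v_i^-))$. Since $\int Z^p\,d\mu\le2$, Chebyshev's inequality gives (4) with $M$ independent of $A$.

Now define
$$\overline F(x)=\bigvee_k\ \bigwedge_{y\in x+V_k}F(y).$$
In this infimum a different $y$ may be used for each $t$. The following lemma, on which the positive results rest, shows that on a nuclear set nothing is gained by this freedom.

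LEMMA 6. *Under either hypothesis of Lemma 5, for all $x\in X$ and $g\in S(\Omega)$,*
$$\mu\{\overline F(x)<g\}\le\inf_k\sup_{y\in x+V_k}\mu\{F(y)<g\}.\tag{5}$$
*In particular, $\overline F(x)=F(x)$ if $F$ is l.s.c. in measure at $x$.*

PROOF. We may suppose $x\in D$. Let $L$ be the right side of (5), and let $\varepsilon>0$. Choose $k$ such that $\mu\{F(w)<g\}\le L+\varepsilon$ for all $w\in x+V_k$. Take $M$ and $U$ from Lemma 5. Choose $0<\eta<1$ so small that $\eta(M+\|x\|_k)\le1$ and
$$\frac{g-\eta M}{1-\eta}\ge g-\varepsilon$$
outside a set of measure at most $\varepsilon$. By Lemma 1(b), there is $m$ such that
$$a(y)=\frac{1-\eta}{\eta}(x-y)\in U\qquad(y\in D_m(x)).$$

Let $Y\subset D_m(x)$ be finite, and let $h$ satisfy (4) for $A=a(Y)$. The point $w=(1-\eta)x+\eta h$ lies in $x+V_k$. This one point satisfies
$$w=(1-\eta)y+\eta(h+a(y))\qquad\text{for every }y\in Y.$$
Consequently, outside a set of measure at most $L+2\varepsilon$,
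$$g\le F(w)\le(1-\eta)\min_{y\in Y}F(y)+\eta M.$$
It follows that $\mu\{\min_YF<g-\varepsilon\}\le L+3\varepsilon$.

Let $Y$ increase to a countable set on which the essential infimum over $D_m(x)$ is attained. Since $F=+\infty$ off $D$, we get $\mu\{\overline F(x)<g-\varepsilon\}\le L+3\varepsilon$. Letting $\varepsilon\to0$ proves (5). If $F$ is l.s.c. in measure at $x$, then $L=0$ for every $g<F(x)$, which gives the last assertion.

We turn to non-nuclear sets, for which we use the following known results.

- For an integer $p\ge2$, a product of $p$ operators which are $p$-summing is $1$-summing. A product of two $2$-summing operators is nuclear [1, 2.22 and 5.31].
- A subspace of the dual of a Fréchet space is weak* closed if its intersections with the polars of a base of neighbourhoods of $0$ are weak* closed (Krein–Šmulian; [11, IV.6.4]).

LEMMA 7. *Suppose that $0\in D$ and that $D$ is not nuclear. Let $0<p<\infty$. There are a continuous affine operator $T:D\to L_p[0,1]$ and a countable set $R\subset D$ such that, for a.e. $t$,*
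$$\inf_{y\in R\cap V_j}T(y)(t)=-\infty\qquad\text{for every }j.\tag{6}$$

PROOF. We may take $p$ to be an integer at least $2$. Write $E$, $D_k$, $W_k$ for $E_D$, $D_k(0)$, $W_k(0)$. Let $\mathscr A$ consist of the linear functionals on $E$ which are continuous on $D$ for the topology of $X$. This is a subspace of $E'$ which separates the points of $E$. Put
$$|\xi|_k=\sup_{W_k}|\xi|,\qquad\mathscr A_k=\{\xi\in\mathscr A;|\xi|_k<\infty\}.$$
By convexity,
$$y\in\max(1,\|y\|_k)\,W_k\qquad(y\in D).\tag{7}$$
Thus uniform convergence on $W_k$ implies locally uniform convergence on $D$, and $\mathscr A_k$ is a Banach space. For $m\ge k$, let $J_{km}:\mathscr A_k\to\mathscr A_m$ be the inclusion.

We claim that, for some $k$, no $J_{km}$ is $p$-summing. Suppose otherwise. By composition, for every $k$ some $J_{km}$ is nuclear, hence compact. By (7), the unit ball of $\mathscr A_k$ is then equicontinuous on $D$, and so it is closed under pointwise limits. This ball is $\mathscr A\cap W_k^\circ$. The Krein–Šmulian theorem shows that $\mathscr A$ is weak* closed, whence $\mathscr A=E'$.

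The $J_{km}$ are therefore the adjoints of the canonical maps between the local Banach spaces of $E$. An operator with nuclear adjoint is $1$-summing, since its second adjoint is nuclear. Composing two such maps, we find that $E$ is nuclear, contrary to assumption. This proves the claim.

Fix such a $k$. For each $m\ge k$ there are finitely many non-zero $\xi_i\in\mathscr A_k$ with
$$\sum|\xi_i|_m^p=1,\qquad\sup_{x\in W_k}\sum|\xi_i(x)|^p\le(m2^m)^{-p}.$$
Let $\zeta_m$ be a random functional equal to $\pm m\xi_i/|\xi_i|_m$, each sign having probability $|\xi_i|_m^p/2$. Realize the $\zeta_m$ independently on $[0,1]$. They are symmetric, and
$$|\zeta_m|_m=m,\qquad\|\zeta_m(x)\|_{L_p}\le2^{-m}\quad(x\in W_k).$$
By (7), the series $T(y)=\sum_{m\ge k}\zeta_m(y)$ converges in $L_p$, locally uniformly on $D$. It also converges a.e. for each $y$. So $T$ is continuous and affine.

Choose a countable $R\subset D$ such that $R\cap D_j$ is dense in $D_j$ for every $j$. Let $A_-$ be the event that $T$ is bounded below on some $R\cap D_j$, and define $A_+$ with "above" in place of "below". Each $\zeta_m$ is bounded on $D_k$, so these are tail events. By symmetry and the zero-one law, both have measure $0$ or both have measure $1$.

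In the second case there are $j$ and $M$ such that $\sup_{R\cap D_j}|T|\le M$ with probability greater than $1/2$. The same is true of $T-2\zeta_m$, which has the same law as $T$. Hence $\sup_{D_j}|\zeta_m|\le M$ with positive probability. For $m\ge j$ this gives $m=|\zeta_m|_m\le|\zeta_m|_j\le2M$, which is false for large $m$. Thus $A_-$ is null, and (6) follows.

**3. Duality theorems**

Let $S(\Omega;X')$ be the set of maps $\xi:\Omega\to X'$ such that $\langle\xi,x\rangle$ is measurable for every $x$. For a convex operator $F:X\to P(\Omega)$ we define
$$F^*(\xi)=\bigvee_{x\in X}(\langle\xi,x\rangle-F(x)),\qquad F^{**}(x)=\bigvee_{\xi\in S(\Omega;X')}(\langle\xi,x\rangle-F^*(\xi)).$$
For $X=\mathbb R$ these are the conjugates of [5]. The next two lemmas do not use nuclearity. The first follows the lexicographic method of Valadier [12]. The second is a separable counterpart of the duality in [2], and begins with the countable reduction of [5].

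LEMMA 8. *Let $f$ be a convex integrand such that $f(\cdot,t)$ is finite and continuous at $z$ for every $t$. Then some $\xi\in S(\Omega;X')$ satisfies $\xi(t)\in\partial f(\cdot,t)(z)$ for every $t$.*

PROOF. Let $p_0(u,t)$ be the directional derivative at $z$, and let $\{u_j\}$ be dense in $X$. Define
$$p_j(u,t)=\lim_{n\to\infty}\{p_{j-1}(nu_j+u,t)-np_{j-1}(u_j,t)\}.$$
These functions are measurable in $t$ and sublinear in $u$. They decrease with $j$ and are bounded below by $-p_0(-u,t)$. Moreover $p_j(u_j,t)+p_j(-u_j,t)=0$. Their limit is sublinear, continuous because it is dominated by $p_0$, and odd at every $u_j$. Hence it is linear, and we take it for $\xi(t)$.

Let $F$ be a convex operator and $\mathscr B$ a countable base of $X$. Choose a countable dense $\mathbb Q$-linear subspace $Q$ such that $\bigwedge_BF$ is attained on $B\cap Q$ for each $B\in\mathscr B$. Choose representatives $F(y,t)$, $y\in Q$. After replacing them by $0$ on a null set, we may suppose that $F(\cdot,t)$ satisfies all rational convexity inequalities on $Q$. Put
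$$\bar f(x,t)=\sup_{x\in B\in\mathscr B}\ \inf_{y\in B\cap Q}F(y,t).$$
This function is jointly measurable, and $\bar f(x,\cdot)=\overline F(x)$ a.e. The epigraph of $\bar f(\cdot,t)$ is the closure of a midpoint convex set, so it is closed and convex.

LEMMA 9. *We always have $F^{**}\le\overline F\le F$. Suppose that, for a.e. $t$, the function $\bar f(\cdot,t)$ is finite at some point. Then $F^{**}=\overline F$, and after a change on a null set $\bar f$ is a normal integrand.*

PROOF. For each $\xi$, outside a null set we have $F(y,t)\ge\langle\xi(t),y\rangle-F^*(\xi)(t)$ for all $y\in Q$. This inequality passes to $\bar f$, giving $F^{**}\le\overline F$. The inequality $\overline F\le F$ is clear.

An l.s.c. convex function which is finite at one point is proper, and is the supremum of its continuous affine minorants. After a change on a null set, this applies to every $\bar f(\cdot,t)$. Hence the convex functions
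$$f_k(x,t)=\inf_{y\in X}\{\bar f(y,t)+\|x-y\|_k\}=\inf_{y\in Q}\{F(y,t)+\|x-y\|_k\}$$
increase to $\bar f$. The measurable sets $\Omega_k=\{f_k(0,\cdot)>-\infty\}$ increase to $\Omega$. On $\Omega_k$, the function $f_k(\cdot,t)$ is finite and $1$-Lipschitz for $\|\cdot\|_k$.

Given $x$, Lemma 8 supplies on $\Omega_k$ a subgradient $\xi$ of $f_k$ at $x$. Put $\xi=0$ elsewhere. Since $f_k(y,\cdot)\le F(y)$ for every $y$, we obtain $\langle\xi,x\rangle-F^*(\xi)\ge f_k(x,\cdot)$ on $\Omega_k$. Letting $k\to\infty$ gives $F^{**}(x)\ge\overline F(x)$.

Note that $F^{**}(x)=F(x)$ always forces $\overline F(x)=F(x)$, and hence lower semi-continuity in measure at $x$. We now prove the converse, together with a generalization of Lemma 9 and Theorem 2 of [5].

THEOREM 1. *Let $D$ be nuclear, and let $F:D\to P(\Omega)$ be an admissible convex operator.*

(a) *$F$ is represented by a convex integrand $f$, and $F^{**}$ by a normal integrand $\bar f$, such that $\bar f(\cdot,t)$ is the l.s.c. hull of $f(\cdot,t)$ for a.e. $t$.*

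(b) *For each $x\in X$ the following are equivalent: $F^{**}(x)=F(x)$; $F$ is l.s.c. in measure at $x$; $f(\cdot,t)$ is l.s.c. at $x$ for a.e. $t$.*

(c) *For each $x\in X$ there is a sequence $y_n\to x$ in $X$ such that $F(y_n)\to F^{**}(x)$ a.e.*

PROOF. We first verify the hypothesis of Lemma 9. Given $\varepsilon>0$, take $O$ and $M$ as in (3), and choose $K=D_k(x)\subset O$. We claim that, for some $n\ge1$,
$$\mu\{F(y)<-4^n\}\le2\varepsilon\qquad(y\in D_{k+n}(x)).$$
Otherwise choose $y_n\in D_{k+n}(x)$ violating this, and put $y=\sum2^{-n}y_n\in K$. For each $n$ we can write $y=2^{-n}y_n+(1-2^{-n})z_n$ with $z_n\in K$. Hence $\mu\{F(y)\le M-2^n\}>\varepsilon$ for all $n$. This is impossible, since $F(y)>-\infty$ a.e.

By the claim, (3) and (5), the value $\bar f(x,t)$ is finite outside a set of measure at most $3\varepsilon$. As $\varepsilon$ is arbitrary, Lemma 9 applies. So $F^{**}=\overline F$, and $\bar f$ is normal.

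(a) By Graf and von Weizsäcker [3], every finite measure space, complete or not, has a lower density. This is a map $\theta$ from measurable sets to measurable sets such that $\theta A=A$ a.e., $\theta A$ depends only on the class of $A$, and $\theta(A\cap B)=\theta A\cap\theta B$. Define
$$f_0(x,t)=\inf\{r\in\mathbb Q;\ t\in\theta\{F(x)<r\}\}.$$
Then $f_0(x,\cdot)$ is measurable and equals $F(x)$ a.e. If $0<\lambda<1$ and $r'\ge\lambda r+(1-\lambda)s$, then
$$\theta\{F(x)<r\}\cap\theta\{F(y)<s\}\subset\theta\{F(\lambda x+(1-\lambda)y)<r'\}.$$
So every $f_0(\cdot,t)$ has a convex epigraph. Consequently $f=\max(f_0,\bar f)$ is a convex integrand representing $F$. It dominates $\bar f$, and for a.e. $t$ it agrees with $F(\cdot,t)$ on $Q$. Its l.s.c. hull is therefore $\bar f$.

(b) This follows from (a), Lemma 6 and the remark before the theorem.

(c) Put $A=\{\overline F(x)<\infty\}$. Let $g_n=\overline F(x)+1/n$ on $A$ and $g_n=0$ off $A$. By (5),
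$$\sup_{y\in x+V_k}\mu\{F(y)<g_n\}\ge\mu(A)\qquad\text{for all }k.$$
On the other hand, $\mu(\{F(y)<0\}\setminus A)\to0$ as $y\to x$, by the definition of $\overline F$. Hence there is $y_n\in x+V_n$ with $\mu(A\cap\{F(y_n)\ge g_n\})\le2^{-n}$. The Borel–Cantelli lemma gives $\limsup F(y_n)\le\overline F(x)$ a.e. The inequality $\liminf F(y_n)\ge\overline F(x)$ holds for every sequence tending to $x$.

THEOREM 2. *Let $D$ be a non-empty closed convex subset of a separable Fréchet space, and let $0<p<\infty$. The following are equivalent.*

(a) *$D$ is nuclear.*

(b) *For every finite measure space, every convex operator $F:D\to S(\Omega)$ which is l.s.c. in measure satisfies $F^{**}=F$.*

(c) *Every such operator is represented by a normal integrand.*

(d) *No continuous affine operator $F:D\to L_p[0,1]$ has $F^{**}\equiv-\infty$.*

PROOF. Lemma 4 and Theorem 1 show that (a) implies (b) and (c). Clearly (b) implies (d).

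Suppose that $D$ is not nuclear. After a translation, take $F=T$ from Lemma 7. For any $\xi$ and a.e. $t$,
$$T(y)(t)\ge\langle\xi(t),y\rangle-F^*(\xi)(t)\qquad(y\in R).$$
Each $\xi(t)$ is bounded on some $V_j$, so (6) forces $F^*(\xi)=+\infty$ a.e. Thus $F^{**}\equiv-\infty$, and (d) fails.

If an integrand $f$ represents $F$, then for a.e. $t$ we have $f(0,t)=0$, while by (6) the function $f(\cdot,t)$ is unbounded below on every $V_j$. So (c) fails as well.

When the values lie in some $L_p$, the effective domain may be meagre in its closure.

THEOREM 3. *Let $X$ be a nuclear Fréchet space and $F:X\to P(\Omega)$ a convex operator. Suppose that $\{x;F(x)^+\in L_p\}$ has affine hull $X$ for some $0<p<\infty$. Then $F^{**}=F$ if and only if $F$ is l.s.c. in measure. In that case $F$ is represented by a normal integrand.*

PROOF. Necessity was noted before Theorem 1. If $F$ is l.s.c. in measure, Lemmas 5(b) and 6 give $\overline F=F$. Since $F(x)\in S(\Omega)$ for some $x$, Lemma 9 applies.

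*Remark.* The condition on the affine hull cannot be omitted in any infinite-dimensional $X$. Indeed, $X$ contains an infinite-dimensional compact convex set, and such a set is not nuclear. We do not know whether $L_p$ can be replaced by $S(\Omega)$ in Theorem 3.

Part (a) of the next theorem is the theorem of Minlos for convex operators. In finite dimensions, part (b) is the convexity lemma of asymptotic statistics [10].

THEOREM 4. *Let $X$ be a nuclear Fréchet space.*

(a) *Every convex operator $F:X\to S(\Omega)$ which is l.s.c. in measure is represented by a convex integrand which is finite and continuous in $x$.*

(b) *Let $f_n$ be convex integrands, finite and continuous in $x$. Suppose that $f_n(x,\cdot)\to F(x)\in S(\Omega)$ in measure for every $x$. Then $F$ is represented by an integrand $f$ of the same kind, and $\sup_{x\in B}|f_n(x,\cdot)-f(x,\cdot)|\to0$ in measure for every bounded $B\subset X$.*

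*Both statements fail, with $\Omega=[0,1]$, on every separable Fréchet space which is not nuclear.*

PROOF. (a) By Lemma 4 and Theorem 1, $F$ is admissible and $\bar f$ represents it. Given $\varepsilon$, the last assertion of Lemma 3 provides $x$, $U$ and $M$ such that $F(\cdot,t)\le M$ on $Q\cap(x+U)$, outside a set of measure at most $4\varepsilon$. Thus, for a.e. $t$, the proper convex function $\bar f(\cdot,t)$ is bounded above on a non-empty open set and finite on the dense set $Q$. Such a function is finite and continuous everywhere.

(b) Fix $\varepsilon>0$. The closed sets $\{x;\sup_n\mu\{f_n(x,\cdot)>M\}\le\varepsilon\}$, $M=1,2,\dots$, cover $X$. By Baire's theorem and Lemma 3, there are $x_1$, $k$ and $M$ such that, for each $n$, we have $f_n\le M$ on $x_1+V_k$ outside a set $A_n$ of measure at most $4\varepsilon$.

Off $A_n$, convexity bounds $f_n$ above on $x+\frac12V_k$ by $c_n(x)=\frac12(M+f_n(2x-x_1))$. Hence $f_n$ is Lipschitz for $\|\cdot\|_k$ on $x+\frac14V_k$, with constant $8(c_n(x)-f_n(x))$. For fixed $x$ these constants converge in measure.

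Let $B$ be compact, and cover it by finitely many sets $x+\frac18V_k$. We obtain a number $L$ such that, for each $n$, outside a set of measure at most $5\varepsilon$,
$$|f_n(y)-f_n(y')|\le L\|y-y'\|_k\qquad(y,y'\in B,\ \|y-y'\|_k\le\tfrac18).$$
Taking for $B$ a convergent sequence with its limit, and recalling that $\varepsilon$ is arbitrary, we see that the convex operator $F$ is continuous in measure. So (a) provides $f$.

For any compact $B$, each $f(\cdot,t)$ is uniformly continuous on $B$. Comparison of $f_n$ and $f$ on a sufficiently fine finite net in $B$ gives
$$\limsup_n\mu\Big\{\sup_B|f_n-f|>\delta\Big\}\le6\varepsilon\qquad(\delta>0).$$
Bounded sets of $X$ are relatively compact, so (b) follows.

If $X$ is not nuclear, apply Lemma 7 with $D=X$. The operator $T$ contradicts (a), and the partial sums of its series contradict (b).

Finally we consider convex programming. Let $F$ and $-G$ be convex operators from $X$ into $P(\Omega)$, each having at least one value in $S(\Omega)$. Put $G^*(\xi)=\bigwedge_x(\langle\xi,x\rangle-G(x))$. The primal and dual programs are
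$$P(\mathrm I):\quad v=\bigwedge_{x\in X}\{F(x)-G(x)\},$$
$$P(\mathrm{II}):\quad d=\bigvee_{\xi\in S(\Omega;X')}\{G^*(\xi)-F^*(\xi)\}.$$
Let $H(u)=\bigwedge_x\{F(x+u)-G(x)\}$ be the value of the perturbed primal program.

THEOREM 5. (a) *Suppose that $H$ has values in $P(\Omega)$, equals $+\infty$ off a nuclear set $D$, and is admissible on $D$. Then $H(u_n)\to d$ a.e. for some sequence $u_n\to0$. Moreover, $v=d$ if and only if $H$ is l.s.c. in measure at $0$.*

(b) *Suppose that $X$ is nuclear and $v>-\infty$ a.e. Suppose also that $F$ is continuous in measure at a point $x_0$ with $F(x_0),G(x_0)\in S(\Omega)$. Then $v=d$, and $P(\mathrm{II})$ has a solution in $S(\Omega;X')$.*

PROOF. The operator $H$ is convex, being a partial infimum of a convex operator. Separating the variables $x+u$ and $x$ gives $H^*=F^*-G^*$. Thus $v=H(0)$ and $d=H^{**}(0)$, and (a) follows from Theorem 1.

For (b), put $\Phi(u)=F(x_0+u)-G(x_0)$. Then $H\le\Phi$, and $\Phi$ is continuous in measure at $0$. If $0<\eta<1$ and $(1-\eta)u+\eta u'=0$, then
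$$v\le(1-\eta)H(u)+\eta\Phi(u')\qquad\text{on }\{\Phi(u')<\infty\}.$$
Letting $\eta\to1$ with $u$ fixed shows that $H(u)>-\infty$ a.e. Letting first $u\to0$ and then $\eta\to0$ shows that $H$ is l.s.c. in measure at $0$. Also, (3) holds for $H$ with $O$ a neighbourhood of $0$.

By Theorem 1, the normal integrand $\bar h$ of $H^{**}$ satisfies $\bar h(0,\cdot)=v$. As in Theorem 4(a), Lemma 3 with $x=0$ shows that $\bar h(\cdot,t)$ is bounded above near $0$, hence continuous at $0$, for a.e. $t$. Lemma 8 gives $\xi$ with $H(u)\ge v+\langle\xi,u\rangle$ for all $u$. Therefore
$$G^*(\xi)-F^*(\xi)=-H^*(\xi)\ge v\ge d,$$
and $\xi$ solves $P(\mathrm{II})$.

**References**

[1] J. DIESTEL, H. JARCHOW and A. TONGE: Absolutely Summing Operators, Cambridge University Press, (1995).

[2] S. DRAPEAU, A. JAMNESHAN and M. KUPPER: A Fenchel–Moreau theorem for $\bar L^0$-valued functions, J. Convex Anal., 26 (2019); arXiv:1708.03127.

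[3] S. GRAF and H. VON WEIZSÄCKER: On the existence of lower densities in noncomplete measure spaces, in Measure Theory (Oberwolfach, 1975), Lecture Notes in Math. 541, Springer, (1976).

[4] N. KOMURO: On basic properties of convex functions and convex integrands, Hokkaido Math. J., 18 (1989) 1–30.

[5] S. KOSHI, H. C. LAI and N. KOMURO: Convex programming on spaces of measurable functions, Hokkaido Math. J., 14 (1985) 75–84.

[6] S. KWAPIEŃ: On a theorem of L. Schwartz and its applications to absolutely summing operators, Studia Math., 38 (1970) 193–201.

[7] R. A. MINLOS: Generalized random processes and their extension to a measure, Trudy Moskov. Mat. Obšč., 8 (1959) 497–518.

[8] I. MITOMA: Tightness of probabilities on $C([0,1];\mathscr S')$ and $D([0,1];\mathscr S')$, Ann. Probab., 11 (1983) 989–999.

[9] E. M. NIKISHIN: Resonance theorems and superlinear operators, Russian Math. Surveys, 25, no. 6 (1970) 125–187.

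[10] D. POLLARD: Asymptotics for least absolute deviation regression estimators, Econometric Theory, 7 (1991) 186–199.

[11] H. H. SCHAEFER: Topological Vector Spaces, Springer, (1971).

[12] M. VALADIER: Multi-applications mesurables à valeurs convexes compactes, J. Math. Pures Appl., 50 (1971) 265–297.
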